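# Bayesian Calibration of Nonparametric Quasi-Likelihood: A Sharp Threshold at Smoothness 2d/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-likelihood lets a Bayesian analyst replace a sampling model with a mean-variance relation. In parametric problems this is justified by asymptotic normality, but that argument does not reach the pointwise intervals and inclusion probabilities reported from nonparametric fits. We ask whether such summaries are calibrated in the Bayesian sense: if the regression function is drawn from the prior, is it exchangeable with draws from the quasi-posterior? We consider all priors supported on a fixed ball of $s$-smooth functions on $[0,1]^d$. We assume smooth link and variance functions, a regular design, and $N$ independent outcomes with the stated mean and variance and bounded fourth moments. If $s>2d/3$, exchangeability holds up to a total variation error $O(N^{-(3s-2d)/(6s+2d)})$, uniformly in the prior. If the outcome's skewness is bounded away, on one side and near some value of the mean, from the skewness implied by the quasi-likelihood, then this rate is attained. In that case, for $s<2d/3$, there are priors whose 95% pointwise intervals have coverage tending to zero. If the two skewnesses agree, $s>d/2$ suffices for calibration. The positive results extend to the ideal two-step samplers of Linero (2024), with an unknown dispersion restricted to a compact interval.

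## 1 Introduction

We study whether a quasi-posterior for a regression function can be read as a posterior. A genuine posterior carries one guarantee for every prior and every summary: on average over the prior, its 95% credible sets cover 95% of the time. Monahan and Boos (1992) proposed this property as the test of whether a substitute likelihood is fit for use in Bayes' rule.

Linero (2024) combined the quasi-likelihood of Wedderburn (1974) with nonparametric priors, with the aim of making the mean-variance relation the only modeling assumption. That paper reports pointwise credible intervals, variable inclusion probabilities, and posterior projections. Its theory is a parametric Bernstein-von Mises theorem. Such theorems can fail in infinite dimensions even for correct likelihoods (Freedman, 1999), so a different argument is needed to decide whether two moments justify these summaries.

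We settle this question for priors supported on a fixed ball of $s$-smooth functions on $[0,1]^d$. Throughout, the link and variance functions are smooth, the design is regular, and the outcomes are independent with the stated mean and variance and bounded fourth moments. Our contributions are as follows.

1. For $s>2d/3$, the quasi-posterior is asymptotically calibrated for every such prior and every measurable summary. There is no prior mass condition, the quasi-posterior need not be close to normal, and the variance function need not belong to an exponential family.
2. The threshold and the rate are exact when the outcome's skewness differs from that implied by the quasi-likelihood (Condition S). Below the threshold, 95% pointwise intervals can have coverage tending to zero even though the prior, mean, variance, and dispersion are all correct.
3. The positive result persists when a dispersion parameter in a known compact interval is sampled with the pseudo-likelihood or Bayesian bootstrap updates of Linero (2024), provided the regression function is sampled exactly at each step.

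### 1.1 Notation and Literature Review

The covariates $X_1,\dots,X_N\in[0,1]^d$ are fixed and the outcomes $Y_i$ are real. A regression function $r$ determines the mean $\mu_r=g^{-1}\circ r$ through a link $g$. For a variance function $V$, dispersion $\phi$, and prior $\Pi$, set

$$
Q_\phi(r)=\exp\Big\{\sum_{i=1}^N\int_{g^{-1}(0)}^{\mu_r(X_i)}\frac{Y_i-t}{\phi V(t)}\,dt\Big\},\qquad
\widetilde\Pi_\phi(dr)\propto Q_\phi(r)\,\Pi(dr).
$$

We write $\widetilde\Pi$ for the quasi-posterior at the true dispersion $\phi_0$.

The closest results on quasi-posteriors are finite-dimensional. Agnoletto et al. (2025) prove asymptotic normality and correct coverage. Linero (2024) extends normality to a sampler that updates $\phi$. Hadj-Amar and Jewson (2026) obtain the limiting behavior of quasi-Bayes factors.

In nonparametric regression, Kleijn and van der Vaart (2006) give contraction rates under misspecified error distributions. In high dimensions, Korada and Montanari (2011) and Zou and Reeves (2026) prove universality for aggregate quantities such as free energies and posterior mean squared errors. Our conclusions hold in total variation for the draws themselves.

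The threshold familiar from asymptotic equivalence is $s>d/2$ (Grama and Nussbaum, 1998; Reiß, 2008). That theory compares correctly specified experiments and allows the data to be transformed. The log quasi-likelihood is linear in the outcomes whatever their skewness, and it turns out to need more smoothness.

The proofs build on three existing ideas: Lindeberg's replacement method (see Chatterjee, 2006), multiresolution expansions of cubic functionals (Kerkyacharian and Picard, 1996; Robins et al., 2008), and moment-matching priors (Lepski et al., 1999; Wang et al., 2008).

### 1.2 Outline

Section 2 defines calibration and the class of priors, and Section 3 describes the dispersion updates. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. Assumptions and proofs are in the appendices.

## 2 Calibration of Nonparametric Quasi-Posteriors

Draw $r_0\sim\Pi$. Given $r_0$, draw independent outcomes from any distributions satisfying

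$$
\mathbb E(Y_i\mid r_0)=\mu_{r_0}(X_i),\qquad \operatorname{Var}(Y_i\mid r_0)=\phi_0V\{\mu_{r_0}(X_i)\}.
$$

Finally, draw $r_1,\dots,r_m$ independently from $\widetilde\Pi$, and let $\mathcal L_m$ be the law of $(r_0,\dots,r_m)$. If $Q_{\phi_0}$ were the true likelihood, $\mathcal L_m$ would be exchangeable. This identity underlies simulation-based calibration (Cook et al., 2006). We define the *calibration error*

$$
\operatorname{Cal}_m(\Pi)=\inf\{\|\mathcal L_m-\mathcal E\|_{\rm TV}:\mathcal E\text{ is exchangeable}\}.
$$

Partition $[0,1]^d$ into the $2^{jd}$ dyadic cubes of *level* $j$. Let $\mathcal P_j$ consist of the functions that are polynomials of degree at most $q=\lceil s\rceil-1$ on each cube. Our priors are supported on

$$
\mathcal A(L)=\Big\{r:\ \|r\|_\infty\le L,\ \ \min_{p\in\mathcal P_j}\|r-p\|_\infty\le L2^{-js}\text{ for all }j\ge0\Big\}.
$$

By Taylor's theorem, every Hölder ball of smoothness $s$ lies in some $\mathcal A(L)$. The class also contains discontinuous functions built from dyadic trees.

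An exponential family with variance $\phi_0V$ would have third central moment $\phi_0^2VV'$. Whether or not that family exists, we define the *skewness gap*

$$
\gamma_i(r)=\mathbb E\big[\{Y_i-\mu_r(X_i)\}^3\mid r_0=r\big]-\phi_0^2(VV')\{\mu_r(X_i)\},\qquad \Gamma=\sup_{i,r}|\gamma_i(r)|.
$$

## 3 Inference for the Dispersion Parameter

Suppose $\phi_0$ is known only to lie in $[\phi_-,\phi_+]\subset(0,\infty)$. Let $Z_i^2=\{Y_i-\mu_r(X_i)\}^2/V\{\mu_r(X_i)\}$ and $\widehat\phi(r)=N^{-1}\sum_iZ_i^2$. The *two-step sampler* of Linero (2024) alternates a draw $r\sim\widetilde\Pi_\phi$ with one of the following updates.

**Pseudo-likelihood posterior (PLP).** Draw $\phi$ from $\operatorname{InvGam}\{N/2,N\widehat\phi(r)/2\}$ truncated to $[\phi_-,\phi_+]$.

**Bayesian bootstrap quasi-likelihood (BBQ).** Draw $p\sim\operatorname{Dirichlet}(1,\dots,1)$, and let $\phi$ be the point of $[\phi_-,\phi_+]$ nearest to $\sum_ip_iZ_i^2$.

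The two steps are generally not the conditionals of any joint distribution, so the stationary law is defined only implicitly.

## 4 Theoretical Properties

The conditions are stated in Appendix A. They require smooth $g$ and $V$ (Condition P), a prior on $\mathcal A(L)$ (Condition A), correct means and variances with bounded fourth moments (Condition F), and a regular design (Condition D). Put

$$
\Delta_N=N^{-\frac{3s-2d}{6s+2d}},\qquad \alpha_0=\frac{2s-d}{4s+2d}.
$$

**Theorem 1.** *Suppose Conditions P, A, F and D hold with $s>d/2$. Fix $m\ge1$ and $0<\alpha<\alpha_0$. There is an exchangeable law $\mathcal E_m$, determined by the prior, the design, and $(g,V,\phi_0)$, such that*

$$
\|\mathcal L_m-\mathcal E_m\|_{\rm TV}\le C(\Gamma\Delta_N+N^{-\alpha}).
$$

*The constant depends only on $m$, $\alpha$, $g$, $V$, and the constants in the conditions. In particular, $\sup_\Pi\operatorname{Cal}_m(\Pi)=O(\Delta_N)$.*

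The last assertion follows because $\Gamma$ is bounded and $\alpha_0$ exceeds $(3s-2d)/(6s+2d)$ by $d^2/\{2(2s+d)(3s+d)\}$. Since $\mathcal E_m$ does not involve the outcome distribution, the theorem is also a universality statement. For $s>2d/3$, the joint law of the truth and the draws depends asymptotically on the outcomes only through their first two moments.

**Corollary 1.** *In Theorem 1, suppose that $s>2d/3$ or that $\Gamma=0$. The following hold along any sequence of priors and outcome distributions.*

*(a) For any measurable real functionals $\tau_N$, the equal-tailed credible interval for $\tau_N(r)$ covers $\tau_N(r_0)$ with probability at least the nominal level minus $o(1)$. If $\tau_N(r)$ has no atoms under the prior, the coverage converges to the nominal level.*

*(b) For any measurable sets $A_N$, put $p_N=\widetilde\Pi(A_N)$. Then $\mathbb E[\{1(r_0\in A_N)-p_N\}h(p_N)]\to0$ for every continuous $h$ on $[0,1]$.*

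Part (a) covers point evaluations, maxima, and coordinates of posterior projections. Part (b) says that reported probabilities, such as inclusion probabilities, agree with long-run frequencies.

For the converse we use Condition S, which says that the skewness gap has a fixed sign and is bounded away from zero near some constant regression function.

**Theorem 2.** *Suppose Conditions P, F, D and S hold, and that $\phi_0$ is known.*

*(i) If $s\ge2d/3$, there are priors $\Pi_N$ on $\mathcal A(L)$ with $\operatorname{Cal}_1(\Pi_N)\ge c\Delta_N$ for large $N$. Hence, for every $m$,*

$$
\sup_\Pi\operatorname{Cal}_m(\Pi)\asymp N^{-\frac{3s-2d}{6s+2d}} .
$$

*(ii) If $0<s<2d/3$, there are priors $\Pi_N$ on $\mathcal A(L)$ and sets $A_N$ such that $\Pr(r_0\in A_N)\to0$ while $\widetilde\Pi(A_N)\to1$ in probability. At every $x$ with no dyadic rational coordinate, the equal-tailed 95% interval for $r(x)$ has coverage tending to zero.*

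*(iii) If $0<s<2d/3$, there is a single prior on $\mathcal A(L)$ for which the conclusions of (ii) hold along a subsequence of sample sizes.*

*In (i) and (ii), the priors can be supported either on a Hölder ball or on dyadic regression trees.*

Under these conditions, calibration over all priors on $\mathcal A(L)$ therefore holds **if and only if $s>2d/3$**. Our last result removes the need to know $\phi_0$ in Theorem 1.

**Theorem 3.** *Under the assumptions of Theorem 1, the two-step sampler with either update has a unique stationary distribution. Its marginal $\widetilde\Pi_{\rm st}$ for $r$ satisfies*

$$
\mathbb E\|\widetilde\Pi_{\rm st}-\widetilde\Pi\|_{\rm TV}\le C(\Gamma\Delta_N+N^{-\alpha}),
$$

*where the expectation is over $r_0\sim\Pi$ and the data. The same bound holds for the law of the $n$th iterate, from any starting value, for all $n\ge n_0(s,d,\alpha)$. Consequently, Theorem 1 and Corollary 1 hold with $\widetilde\Pi_{\rm st}$ in place of $\widetilde\Pi$.*

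**Remark 1.** The exponent has a simple interpretation. Divide the domain into $P$ cells. Each standardized cell mean has a skewness gap of order $\sqrt{P/N}$, and together these amount to a discrepancy of order $P/\sqrt N$. The detail of an $s$-smooth function at this resolution has size $P^{-s/d}$, so third moments can move a log Bayes factor by only about $NP^{-3s/d}$. The rate $\Delta_N$ is the maximum over $P$ of the smaller of these two quantities.

## 5 Illustrations

### 5.1 Outcome Distributions

The table lists the skewness gap for common pairings. In each row the outcome has mean $\mu$ and variance $\phi V(\mu)$.

| $V(\mu)$ | Outcome | Skewness gap |
|---|---|---|
| $1$ | $\mu+\text{error}$ | third moment of the error |
| $\mu$ | $\phi\times\text{Poisson}(\mu/\phi)$ | $0$ |
| $\mu$ | negative binomial | $\phi(\phi-1)\mu$ |
| $\mu^2$ | log-normal | $\phi^2(1+\phi)\mu^3$ |
| $\mu^\kappa$ | gamma | $(2-\kappa)\phi^2\mu^{2\kappa-1}$ |
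| $\mu(1-\mu)$ | beta | $\phi^2\frac{1-\phi}{1+\phi}\mu(1-\mu)(1-2\mu)$ |

Condition S holds in every row whose gap does not vanish identically. For scaled Poisson data, which Linero (2024) uses in one experiment, the quasi-likelihood is a true likelihood. Such data cannot reveal the failure in Theorem 2.

### 5.2 Priors

Condition A restricts only the support of the prior. It allows:

- Gaussian processes conditioned on a Hölder ball;
- soft tree ensembles with smooth gates, bounded size and leaf values, and bandwidths bounded below;
- sums $\sum_jf_j$ of dyadic trees, with $f_j$ constant on cubes of level $j$ and $\|f_j\|_\infty\le C2^{-js}$;
- arbitrary mixtures of these within one ball, including mixtures over active variables and over smoothness levels above $s$.

## 6 Discussion

On bounded smoothness classes, and under our regularity conditions, a correct mean-variance relation gives the quasi-posterior the calibration of a genuine posterior when $s>2d/3$. For $d/2<s\le2d/3$, the only obstruction is skewness. A prior that can learn the asymmetry of fine-scale features may mistake skewed noise for skewed signal.

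The guarantee is an average over the prior. It does not assert coverage at each fixed $r_0$, nor that the quasi-posterior is as informative as the true posterior. Condition A excludes unconditioned Gaussian processes and the default BART prior of Chipman et al. (2010), whose jumps do not shrink with resolution. We also do not treat multivariate outcomes, estimated variance functions, or samplers that replace the exact draw of $r$ by a backfitting sweep.

## References

Agnoletto, D., Rigon, T., and Dunson, D. B. (2025). Bayesian inference for generalized linear models via quasi-posteriors. *Biometrika*, 112, asaf022.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.*, 34, 2061–2076.

Chipman, H. A., George, E. I., and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.*, 4, 266–298.

Cook, S. R., Gelman, A., and Rubin, D. B. (2006). Validation of software for Bayesian models using posterior quantiles. *J. Comput. Graph. Statist.*, 15, 675–692.

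Freedman, D. (1999). On the Bernstein-von Mises theorem with infinite-dimensional parameters. *Ann. Statist.*, 27, 1119–1140.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields*, 111, 167–214.

Hadj-Amar, B. and Jewson, J. (2026). Bayesian variable selection with the quasi-posterior. arXiv:2601.12767.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 24, 485–507.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.*, 34, 837–877.

Korada, S. B. and Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inform. Theory*, 57, 2440–2450.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 221–253.

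Linero, A. R. (2024). Bayesian nonparametric quasi likelihood. arXiv:2405.20601.

Monahan, J. F. and Boos, D. D. (1992). Proper likelihoods for Bayesian analysis. *Biometrika*, 79, 271–278.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1679–1706.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.*, 36, 1957–1982.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36, 646–664.

Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss-Newton method. *Biometrika*, 61, 439–447.

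Zou, W. and Reeves, G. (2026). Gaussian comparison theorems for high-dimensional posterior inference. arXiv:2609.15791.

## A Assumptions

The quantities $s,d,L,M,c_0,\phi_\pm$ and the functions $g,V$ do not depend on $N$.

**Condition P.** The inverse link $g^{-1}$ is infinitely differentiable, with positive derivative, on a neighborhood of $[-L,L]$. The function $V$ is infinitely differentiable and positive on a neighborhood of $g^{-1}([-L,L])$.

**Condition A.** The prior is a Borel probability measure on $(\mathcal A(L),\|\cdot\|_\infty)$. It may depend on $N$ and on the design.

**Condition F.** Given $r_0=r\in\mathcal A(L)$, the $Y_i$ are independent, with mean $\mu_r(X_i)$, variance $\phi_0V\{\mu_r(X_i)\}$, and fourth central moment at most $M$. Here $\phi_0\in[\phi_-,\phi_+]$. The distributions may otherwise depend on $(i,N,r)$ in any measurable way.

**Condition D.** Let $J$ be the largest integer with $2^{Jd}\le N/\log^2N$. For large $N$, the indices can be partitioned into sets $I_1,I_2,I_3$ such that

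$$
c_0\int p^2\le\frac1N\sum_{i\in I_\nu}p(X_i)^2\le c_0^{-1}\int p^2\qquad\text{for all }p\in\mathcal P_J,\ \nu=1,2,3.
$$

If the $X_i$ are drawn independently from a density bounded above and away from zero, Condition D holds with probability at least $1-CNe^{-c\log^2N}$. To see this, split the sample into thirds and apply Bernstein's inequality to the entries of the Gram matrix on each cube.

**Condition S.** There are constants $r_*\in(-L,L)$ and $\gamma_*>0$ such that either $\gamma_i(r)\ge\gamma_*$ for all $i$, $N$, and $r$ with $\|r-r_*\|_\infty\le\gamma_*$, or $\gamma_i(r)\le-\gamma_*$ for all of them.

## B Theoretical Results

Throughout, $N$ is large. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $m$, $\alpha$, and the fixed quantities in Appendix A. We identify a function with its vector of values at the design points, and write $\langle u,v\rangle=\sum_iu_iv_i$ and $\|u\|_N^2=\langle u,u\rangle/N$.

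We replace $r$ by the natural parameter $\theta(x)=\int_{g^{-1}(0)}^{\mu_r(x)}dt/\{\phi_0V(t)\}$, which is a smooth increasing function of $r(x)$. Then

$$
Q(\theta):=Q_{\phi_0}(r)=\exp\Big[\sum_i\{Y_i\theta_i-b(\theta_i)\}\Big],
$$

where $b$ is smooth, $b'=\mu$, $b''=\phi_0V\asymp1$, and $b'''=\phi_0^2VV'$. Also $Q_\phi=Q^{\phi_0/\phi}$. We write $\mu_\theta=b'(\theta)$, $e=Y-\mu_{\theta_0}$, and $\mathcal Z(A)=\int_AQ\,d\Pi$. The closed supremum norm ball about $\theta$ is $D(\theta,\rho)$. By separability, these balls have positive prior mass for $\Pi$-almost every $\theta$.

### B.1 Approximation

Let $\Phi_j(x)$ be the vector formed by an $L_2$-orthonormal basis of $\mathcal P_j$, obtained by rescaling one polynomial basis to each cube. Then $|\Phi_j(x)|^2\lesssim2^{jd}$. For $j\le J$, write the least squares fit to $f$ from $\mathcal P_j$, using the points in $I_\nu$, as

$$
\mathsf S_j^\nu f(x)=\sum_{a\in I_\nu}w_j^\nu(x,a)f(X_a).
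$$

Let $\mathcal V_j$ consist of the vectors $\pm\big(p(X_i)1(i\in I_1)\big)_{i\le N}$, with $p$ ranging over the basis. There are $O(N)$ of them, and they satisfy $\|v\|_N\lesssim1$ and $\|v\|_\infty\lesssim2^{jd/2}$.

**Lemma 1.** *(a) If $h$ is smooth near $[-L,L]^2$, there is $L_1$ such that $h(r,r')\in\mathcal A(L_1)$ for all $r,r'\in\mathcal A(L)$.*

*(b) Let $j\le J$. Each cube of level $j$ contains $\asymp N2^{-jd}$ design points. The weight $w_j^\nu(x,a)$ is $O(2^{jd}/N)$, and vanishes unless $x$ and $X_a$ share such a cube. For $f\in\mathcal A(L_1)$ we have $\|\mathsf S_j^\nu f-f\|_\infty\lesssim2^{-js}$ and*

$$
\|f\|_\infty\lesssim2^{-js}+2^{jd/2}\max_{v\in\mathcal V_j}N^{-1}\langle v,f\rangle.\tag{1}
$$

*Proof.* (a) Let $p_j,p_j'\in\mathcal P_j$ be best approximations to $r,r'$. On a cube of level $l$, the polynomial $p_l-p_{l-1}$ is $O(2^{-ls})$, so its derivatives of order $k\le q$ are $O(2^{l(k-s)})$. These bounds are summable since $q<s$. Thus all derivatives of $p_j$ and $p_j'$ are uniformly bounded within cubes.

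Extend $h$ smoothly with compact support. On each cube of level $j$, the Taylor polynomial of degree $q$ of $h(p_j,p_j')$ approximates $h(r,r')$ to within $O(2^{-j(q+1)}+2^{-js})=O(2^{-js})$.

(b) The count is Condition D applied to an indicator. We have $w_j^\nu(x,a)=N^{-1}\Phi_j(x)^\top G^{-1}\Phi_j(X_a)$, where the Gram matrix $G$ is block diagonal, with blocks of fixed size and eigenvalues at least $c_0$. This gives the claims about the weights.

Hence $\mathsf S_j^\nu$ is bounded in supremum norm. It also reproduces $\mathcal P_j$, which gives the approximation bound. The same formula bounds $\|\mathsf S_j^1f\|_\infty$ by a multiple of the last term in (1). ∎

We fix $L_1$ large enough for the finitely many transformations $h$ used below, such as $\theta-\theta_0$ and $\mu_\theta-\mu_{\theta_0}$.

### B.2 A Reference Model

Let $\mathbb P_\theta^*$ make the $Y_i$ independent, each having the two-point distribution whose first three cumulants are $b'(\theta_i),b''(\theta_i),b'''(\theta_i)$. The supports lie in a fixed bounded interval, and this model satisfies Condition F with $\Gamma=0$. The next lemma shows that ratios of $Q$ act almost as likelihood ratios in this model.

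**Lemma 2.** *Let $\|\theta-\theta'\|_\infty\lesssim R=o(1)$. Let $f:\mathbb R^N\to(0,\infty)$ be smooth, with $|\partial_i^k\log f|\lesssim R^k$ for all $i$ and $1\le k\le4$. Then*

$$
\mathbb E_\theta^*\{f(Y)\,Q(\theta')/Q(\theta)\}=e^{O(NR^4)}\,\mathbb E_{\theta'}^*f(Y).
$$

*Proof.* Fix $i$ and put $h=\theta_i'-\theta_i$. Let $\mathsf m(z)=\mathbb E_\theta^*e^{zY_i}$ and $\bar{\mathsf m}(z)=e^{b(\theta_i+z)-b(\theta_i)}$. Their derivatives at zero agree through order three, so $\mathsf m^{(k)}(h)-\bar{\mathsf m}^{(k)}(h)=O(R^{4-k})$ for $0\le k\le3$.

The left side of the lemma integrates $y_i$ against a positive measure with $k$th moment $\mathsf m^{(k)}(h)/\bar{\mathsf m}(h)$. The right side uses a measure with $k$th moment $\bar{\mathsf m}^{(k)}(h)/\bar{\mathsf m}(h)$, for $k\le3$.

Hold the other coordinates fixed. For bounded $y_i$ we have $f\asymp f|_{y_i=0}$ and $|\partial_i^kf|\lesssim R^kf|_{y_i=0}$. A third-order Taylor expansion in $y_i$ shows that the two integrals have ratio $1+O(R^4)$. Now replace the $N$ measures one at a time. ∎

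### B.3 Comparison of Outcome Distributions

Fix $\theta_0$. For $t\in[0,1]$, let $\mathbb E^t$ refer to independent outcomes, each following its true distribution with probability $t$ and its reference distribution otherwise. For bounded $F$ with bounded derivatives,

$$
\frac{d}{dt}\mathbb E^tF=\frac16\sum_i\gamma_i\,\mathbb E^t\partial_i^3F+O\Big(N\max_i\|\partial_i^4F\|_\infty\Big).\tag{2}
$$

Indeed, the derivative is the sum over $i$ of the effect of switching the law of $Y_i$. Expand in $y_i$ about its mean. The first two moments agree, the third moments differ by $\gamma_i$, and the fourth moments are bounded. Replacing the mean by $Y_i$ inside $\partial_i^3F$ costs a further $O(\|\partial_i^4F\|_\infty)$.

Let $\mathcal U_R=\{u\in\mathcal A(L_1):\|u\|_\infty\le R\}$. Call $F$ *$(R,\lambda)$-regular* if, for all $y$ and $1\le k\le4$, the tensor $\nabla^kF(y)/\lambda$ lies in the closed convex hull of $\{u_1\otimes\dots\otimes u_k:u_l\in\mathcal U_R\}$.

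The examples we need arise as follows. If $D\subset D(\theta_0,R)$ has positive prior mass, then $\widetilde\Pi(\cdot\mid D)$ is an exponential family with parameter $y$ and sufficient statistic $\theta-\theta_0\in\mathcal U_R$. The derivatives in $y$ of

$$
\log\{\mathcal Z(D)/Q(\theta_0)\}\qquad\text{and}\qquad\widetilde\Pi(\cdot\mid D)^{\otimes m}(A)\tag{3}
$$

are joint cumulants. Each is therefore a finite signed sum of expectations, over independent draws, of such product tensors, possibly multiplied by an indicator. Both functions in (3) are thus $(R,C)$-regular.

Bounding (2) term by term gives $NR^3$, which at the minimax radius is small only for $s>d$. The next lemma improves on this and is the source of the exponent $2d/3$.

**Lemma 3.** *Let $s>d/2$. If $F:\mathbb R^N\to[0,1]$ is $(R,\lambda)$-regular, with $\lambda\lesssim1$ and $R^2\ge2^{-Js}$, then*

$$
|\mathbb E_{\theta_0}F-\mathbb E_{\theta_0}^*F|\lesssim\Gamma\Delta_N+\lambda NR^4\log^3N.
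$$

*Proof.* All fourth partial derivatives of $F$ are bounded by $\lambda R^4$. By (2), it suffices to bound $\sum_i\gamma_i\mathsf A_{iii}$, where $\mathsf A=\mathbb E^t\nabla^3F$.

**Moving off the diagonal.** Put $\omega_j^\nu=w_j^\nu-w_{j-1}^\nu$, with $w_{-1}^\nu=0$. For $\mathbf j\in\{0,\dots,J\}^3$, define a tensor supported on $\mathbf a\in I_1\times I_2\times I_3$ by

$$
W_{\mathbf a}^{\mathbf j}=\sum_i\gamma_i\prod_{\nu=1}^3\omega_{j_\nu}^\nu(X_i,a_\nu).
$$

For $u_1,u_2,u_3\in\mathcal U_R$,

$$
\langle W^{\mathbf j},u_1\otimes u_2\otimes u_3\rangle=\sum_i\gamma_i\prod_\nu(\mathsf S_{j_\nu}^\nu-\mathsf S_{j_\nu-1}^\nu)u_\nu(X_i).
$$

By Lemma 1 this is $O(\Gamma N2^{-s|\mathbf j|})$, where $|\mathbf j|=j_1+j_2+j_3$. The sum over $\mathbf j$ telescopes to $\sum_i\gamma_i\prod_\nu\mathsf S_J^\nu u_\nu(X_i)$, which is within $O(NR^22^{-Js})$ of $\sum_i\gamma_i\prod_\nu u_\nu(X_i)$. Taking convex combinations gives

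$$
\sum_i\gamma_i\mathsf A_{iii}=\sum_{\mathbf j}\langle W^{\mathbf j},\mathsf A\rangle+O(\lambda NR^4),\qquad|\langle W^{\mathbf j},\mathsf A\rangle|\lesssim\Gamma N2^{-s|\mathbf j|}.\tag{4}
$$

**A second bound, by orthogonality.** Put $z_a=e_a/\operatorname{Var}(e_a)$. Since $a_1,a_2,a_3$ are distinct,

$$
\mathbb E^t(z_{a_1}z_{a_2}z_{a_3}F)=\mathsf A_{\mathbf a}+O(\lambda R^4).
$$

To verify this, use $\mathbb E^tz_a=0$ to replace $F$ by its third mixed difference between $e_{a_\nu}$ and $0$, for $\nu=1,2,3$. That difference is $e_{a_1}e_{a_2}e_{a_3}$ times an average of $\partial_{a_1}\partial_{a_2}\partial_{a_3}F$. The derivative is within $\lambda R^4\sum_\nu|e_{a_\nu}|$ of its value when the three errors are set to zero. That value is independent of the three errors, and $\mathbb E^t(z_ae_a)=1$.

The products $z_{a_1}z_{a_2}z_{a_3}$ are orthogonal with bounded variance, and $|F|\le1$. By Cauchy-Schwarz, with entrywise norms,

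$$
|\langle W^{\mathbf j},\mathsf A\rangle|\lesssim\|W^{\mathbf j}\|_2+\lambda R^4\|W^{\mathbf j}\|_1.\tag{5}
$$

Suppose, by symmetry, that $j_1\le j_2\le j_3$. The weight $\omega_j^\nu(x,a)$ is $O(2^{jd}/N)$, and vanishes unless $x$ and $X_a$ share a cube of level $(j-1)_+$. Thus only $O(N2^{-j_3d})$ indices $i$ contribute to an entry, and $|W_{\mathbf a}^{\mathbf j}|\lesssim\Gamma2^{(j_1+j_2)d}/N^2$. Because the cubes are nested, each $a_3$ admits only $O(N^22^{-(j_1+j_2)d})$ pairs $(a_1,a_2)$ with a nonzero entry. Hence

$$
\|W^{\mathbf j}\|_1\lesssim N,\qquad\|W^{\mathbf j}\|_2\lesssim\Gamma\,2^{(j_1+j_2)d/2}N^{-1/2}.
$$

**Summing over resolutions.** The last terms in (5) contribute $O(\lambda NR^4\log^3N)$ in total. For the rest, write $n=|\mathbf j|$ and $h=\max_\nu j_\nu-n/3\ge0$. Define the real number $n_*$ by $2^{n_*(s+d/3)}=N^{3/2}$, so that $2^{n_*d/3}N^{-1/2}=N2^{-n_*s}=\Delta_N$. By (4) and (5), the remaining contribution of $\mathbf j$ is at most a multiple of

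$$
\Gamma\Delta_N\min\big\{2^{(n-n_*)d/3-hd/2},\ 2^{-(n-n_*)s}\big\}.
$$

There are $O(1+h)$ triples with given $(n,h)$. For $n\le n_*$, use the first entry of the minimum. For $n>n_*$, use the geometric mean of the two entries, which is $2^{-(n-n_*)(s-d/3)/2-hd/4}$. Both sums are $O(1)$. ∎

### B.4 Localization

Assume $s>d/2$. To apply Lemmas 2 and 3, we must show that the quasi-posterior concentrates in supremum norm at nearly the minimax rate, for an arbitrary prior. We shrink the radius in finitely many stages.

Let $\eta_N=\Gamma\Delta_N+N^{-\alpha}$, $\epsilon_0=N^{-s/(2s+d)}$, and $\epsilon=\epsilon_0\log^2N$. Note that $\epsilon^2=o(N^{-1/2})$. Fix $0<\zeta<\min\{(\alpha_0-\alpha)/5,\ d/(4s+2d)\}$, and put

$$
t_k=\epsilon N^{-k\zeta},\qquad R_k=t_k^{2s/(2s+d)},\qquad T_k=Nt_k^2,\qquad0\le k\le K,
$$

where $K\le1/(2\zeta)$ is the last index with $t_K\ge N^{-1/2+\zeta}$. Then $N^{2\zeta}\le T_K\le N^{4\zeta}$ and $R_K^2\ge2^{-Js}$. Since $NR_k^4=T_kt_k^{4\alpha_0}\le T_kN^{-\alpha_0}$ and $\sqrt N\epsilon_0^2=N^{-\alpha_0}$,

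$$
\max\Big\{\max_{k<K}\frac{NR_k^4}{T_{k+1}},\ \ NR_K^4,\ \ t_KN\epsilon^2\Big\}\log^3N\le N^{-\alpha}.\tag{6}
$$

Let $\Psi(\theta)=N^{-1}\sum_i\log V\{\mu_\theta(X_i)\}$, a functional needed for Theorem 3. Define $B_0=\{\theta:\|\theta-\theta_0\|_N\le\epsilon\}$ and

$$
B_k=\{\theta\in B_0:\ \|\theta-\theta_0\|_\infty\le C_1R_k,\ \ |\Psi(\theta)-\Psi(\theta_0)|\le C_1t_k\}.
$$

If $2^{-js}\asymp R_k$, then $j\le J$ and $2^{jd/2}t_k\asymp R_k$. By (1), the two definitions therefore agree at $k=0$ when $C_1$ is a large constant.

**Lemma 4.** *Outside an event of probability $O(\eta_N)$ under the joint law of $(\theta_0,Y)$, we have*

$$
|\langle e,u\rangle|\le CN\epsilon_0(\|u\|_N+\epsilon_0)\log N\qquad\text{for all }u\in\mathcal A(L_1),\tag{7}
$$

*together with $\widetilde\Pi_\phi(B_0^c)\le e^{-cT_0}$ for all $\phi\in[\phi_-,\phi_+]$, and $\widetilde\Pi(B_k^c)\le e^{-cT_k}$ for all $k\le K$.*

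*Proof.* **The noise.** We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If independent centered vectors satisfy $|\xi_i|\le B$ and $\sum_i\mathbb E|\xi_i|^2\le B^2$, then $\Pr(|\sum_i\xi_i|\ge xB)\le2\exp\{-x^2/(2+2x/3)\}$.

With probability at least $1-M/N$, all $|e_i|\le\sqrt N$. Truncation at this level shifts each mean by at most $MN^{-3/2}$. Apply the inequality to the truncated and centered vectors $e_i\Phi_l(X_i)$, with $B\asymp\sqrt{N2^{ld}}$ and $x=C(l+\log N)$. With probability $1-O(1/N)$,

$$
\Big|\sum_ie_i\Phi_l(X_i)\Big|\lesssim\sqrt{N2^{ld}}\,(l+\log N)\qquad\text{for all }l\ge0.
$$

Choose $j_0$ with $2^{-j_0s}\asymp\epsilon_0$, so that $2^{j_0d}\asymp N\epsilon_0^2$. Write $u=p_{j_0}+\sum_{l>j_0}(p_l-p_{l-1})$ using best approximations. Condition D gives $\|p_{j_0}\|_{L_2}\lesssim\|u\|_N+\epsilon_0$, and $\|p_l-p_{l-1}\|_{L_2}\lesssim2^{-ls}$. Summing over $l$, with $s>d/2$, proves (7). Let $G$ denote the event (7).

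**The first stage.** The parameter space can be partitioned into $\exp(CN\epsilon_0^2\log N)$ sets of supremum norm diameter at most $\epsilon_0$, by discretizing piecewise polynomials of level $j_0+C$. Discard the sets whose prior mass is less than $\exp(-N\epsilon_0^2\log^2N)$. Their union has mass $O(1/N)$. So, with probability $1-O(1/N)$,

$$
\Pi\{D(\theta_0,\epsilon_0)\}\ge\exp(-N\epsilon_0^2\log^2N).
$$

Put $H=\log\{Q(\theta)/Q(\theta_0)\}$ and $u=\theta-\theta_0$. Since $b''\asymp1$, we have $\langle e,u\rangle-H\asymp N\|u\|_N^2$. On $G$, it follows that

$$
H\le-cN\epsilon^2\ \text{ off }B_0,\qquad|H|\lesssim N\epsilon^2\ \text{ on }B_0,\tag{8}
$$

and that $H\ge-CN\epsilon_0^2\log N$ on $D(\theta_0,\epsilon_0)$. This proves the bound on $\widetilde\Pi_\phi(B_0^c)$.

**Tests for the later stages.** Fix $k<K$. Put $t=t_{k+1}$, $T=T_{k+1}$, and $\rho=C_1R_k$, and choose $j$ with $2^{-js}\asymp R_{k+1}$. Let $v_\theta=(V'/V)(\mu_\theta)$ and

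$$
\Xi(\theta)=\sum_{v\in\mathcal V_j\cup\{\pm v_\theta\}}\exp\{c_1t\langle v,Y-\mu_\theta\rangle-c_1T\}.
$$

For a small constant $c_1$, Hoeffding's lemma gives $\mathbb E_\theta^*\Xi(\theta)\lesssim Ne^{Cc_1^2T-c_1T}\le e^{-cT}$.

We claim that, on $G$,

$$
\Xi(\theta_0)+\Xi(\theta)\ge1\qquad\text{for all }\theta\in B_k\setminus B_{k+1}.\tag{9}
$$

Suppose instead that the sum is less than one. Then every inner product appearing in it is at most $Nt$ in absolute value. Applying (1) to $\mu_\theta-\mu_{\theta_0}$ gives $\|\theta-\theta_0\|_\infty\lesssim R_{k+1}$. Also, Taylor expansion gives

$$
N\{\Psi(\theta)-\Psi(\theta_0)\}=\langle v_{\theta_0},e\rangle-\langle v_\theta,Y-\mu_\theta\rangle+\langle v_\theta-v_{\theta_0},e\rangle+O(N\epsilon^2).
$$

The third term is $O(N\epsilon^2)$ by (7), so $|\Psi(\theta)-\Psi(\theta_0)|\lesssim t$. These constants do not involve $C_1$. For large $C_1$ we obtain $\theta\in B_{k+1}$, a contradiction.

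**The reference model.** We may assume that $\Pi(B_k\setminus B_{k+1})>0$. Set

$$
\Omega=\frac{\mathcal Z(B_k\setminus B_{k+1})}{\mathcal Z\{D(\theta_0,2\rho)\}}\ \ge\ \widetilde\Pi(B_k\setminus B_{k+1}).
$$

By (9),

$$
\int\mathbb E_{\theta_0}^*(1_G\Omega)\,\Pi(d\theta_0)\le\iint_{\|\theta-\theta_0\|_\infty\le\rho}\mathbb E_{\theta_0}^*\frac{Q(\theta)\{\Xi(\theta_0)+\Xi(\theta)\}}{\mathcal Z\{D(\theta_0,2\rho)\}}\,\Pi(d\theta)\,\Pi(d\theta_0).
$$

For the term containing $\Xi(\theta_0)$, integrating first over $\theta$ gives at most $e^{-cT}$.

For the other term, apply Lemma 2 with $f$ equal to $Q(\theta_0)/\mathcal Z\{D(\theta_0,2\rho)\}$ times one summand of $\Xi(\theta)$. The derivative condition holds by (3) and because $t\|v\|_\infty\lesssim R_k$. Since $D(\theta,\rho)\subset D(\theta_0,2\rho)$, this term is at most

$$
e^{CNR_k^4}\iint_{\|\theta-\theta_0\|_\infty\le\rho}\mathbb E_\theta^*\frac{Q(\theta_0)\,\Xi(\theta)}{\mathcal Z\{D(\theta,\rho)\}}\,\Pi(d\theta_0)\,\Pi(d\theta)\le e^{CNR_k^4-cT}.
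$$

By (6), $NR_k^4=o(T)$. Markov's inequality now shows that, for some $c_2>0$, the event $\Omega>e^{-2c_2T}$ has probability $O(1/N)$ in the reference model.

**Transfer to the true model.** Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. By (3) and the chain rule, $F=\chi\{(\log\Omega)/(c_2T)\}$ is $(2\rho,C/T)$-regular. Apply Lemma 3 and average over $\theta_0$ to get

$$
\Pr(\Omega>e^{-c_2T})\le\mathbb EF\lesssim N^{-1}+\Gamma\Delta_N+NR_k^4\log^3N/T\lesssim\eta_N.
$$

Summing over the boundedly many stages completes the proof. ∎

### B.5 Calibration

*Proof of Theorem 1.* Put $\rho=C_1R_K$, and let $\mathcal L_m^*$ be the law of the truth and the draws in the reference model. By Lemma 4, $\mathbb E\widetilde\Pi\{D(\theta_0,\rho)^c\}\lesssim\eta_N$ in both models.

**Universality.** For a measurable set $A$ of $(m+1)$-tuples, let $A_{\theta_0}$ be its section at $\theta_0$. Apply Lemma 3 to $F=\widetilde\Pi\{\cdot\mid D(\theta_0,\rho)\}^{\otimes m}(A_{\theta_0})$ and average over $\theta_0$. By (6),

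$$
\|\mathcal L_m-\mathcal L_m^*\|_{\rm TV}\lesssim\eta_N.
$$

**Exchangeability.** Let $D_\cup=\bigcup_{l=0}^mD(\theta_l,2\rho)$, and let $E$ be the event that $\{\theta_0,\dots,\theta_m\}$ has diameter at most $2\rho$. Both are symmetric in $\theta_0,\dots,\theta_m$. Let $\mathcal K$ be the measure with density

$$
1_E\ \mathbb E_{\theta_0}^*\prod_{l=1}^m\frac{Q(\theta_l)}{\mathcal Z(D_\cup)}
$$

with respect to $\Pi^{\otimes(m+1)}$. Its mass is at most one, because $D_\cup\supset D(\theta_0,2\rho)$. It dominates $\mathcal L_m^*$ on $E$, and $\mathcal L_m^*(E^c)\lesssim\eta_N$. Hence $\|\mathcal K-\mathcal L_m^*\|_{\rm TV}\lesssim\eta_N$.

The density is symmetric in $\theta_1,\dots,\theta_m$. Apply Lemma 2 with $f=Q(\theta_0)\prod_{l\ge2}Q(\theta_l)/\mathcal Z(D_\cup)^m$, noting that $D_\cup\subset D(\theta_0,4\rho)$ on $E$. It shows that exchanging $\theta_0$ and $\theta_1$ multiplies the density by $e^{O(N\rho^4)}=1+O(N^{-\alpha})$. So every permutation changes $\mathcal L_m^*$ by $O(\eta_N)$ in total variation. Take $\mathcal E_m$ to be the average of $\mathcal L_m^*$ over permutations. ∎

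*Proof of Corollary 1.* (a) Attach an independent uniform variable to each $r_l$, and use these to break ties among the $\tau_N(r_l)$. Let $U$ be the probability that $r_1$ ranks below $r_0$, given the data, $r_0$, and the tie-breaker of $r_0$. Then $\mathbb EU^m$ is the probability that $r_0$ ranks highest among $r_0,\dots,r_m$. By Theorem 1 this tends to $1/(m+1)$ for every $m$, so $U$ is asymptotically uniform.

The interval between the quantiles of orders $p$ and $1-p$ covers $\tau_N(r_0)$ whenever $p<U<1-p$. In the absence of atoms, it covers only if $p\le U\le1-p$.

(b) For $h(p)=p^m$, the expectation equals $\Pr(r_0,\dots,r_m\in A_N)-\Pr(r_1,\dots,r_{m+1}\in A_N)$, which tends to zero. Polynomial approximation gives the general case. ∎

### B.6 Sharpness of the Threshold

*Proof of Theorem 2.* Let $\xi$ take the values $-3,-1,198$ with probabilities $0.495,\ 0.495,\ 0.01$. Then $\mathbb E\xi=0$ and $m_3=\mathbb E\xi^3>0$. We treat a positive skewness gap. For a negative gap, replace $\xi$ by $-\xi$.

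**The priors.** Let $\psi$ be either the constant $1$ or a smooth bump, with $0<\psi\le1$ on the open unit cube and all derivatives vanishing on the boundary. Let $\psi_1,\dots,\psi_P$ be its rescaled copies on the $P=2^{jd}$ cubes of level $j$. Let $\theta_*$ correspond to $r_*$. For $S=\pm1$, let $\Pi_S$ be the law of

$$
\theta=\theta_*+S\delta\sum_{k=1}^P\xi_k\psi_k,
$$

where the $\xi_k$ are independent copies of $\xi$. The sign $S$ is a function of $\theta$. Our priors are mixtures of $\Pi_+$ and $\Pi_-$. Put $a^2=N\delta^2/P$, and choose the parameters as follows.

- For (i), take $P\asymp N^{3d/(6s+2d)}$ and $\delta=\kappa2^{-js}$, with $\kappa$ a small constant. Then $N\delta^3\asymp\kappa^3\Delta_N$ and $Pa^6\asymp\kappa^6$.
- For (ii), take $P\asymp\sqrt N\log^2N$ and $\delta^3=N^{-1}\log N$. Then $N\delta^3\to\infty$ and $Pa^6\to0$. Also $\delta2^{js}\to0$, because $s<2d/3$.

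In both cases $\delta\le a\lesssim P^{-1/6}$, so $aN\delta^3\to0$ and $N\delta^4\to0$. Both priors lie in $\mathcal A(L)$. For the bump, the Hölder norm of $r-r_*$ is $O(\delta2^{js})$. For $\psi=1$, the function $r$ is a tree of level $j$ within $O(\delta)$ of a constant.

Define the log quasi-Bayes factor $\Lambda=\log(\int Q\,d\Pi_+/\int Q\,d\Pi_-)$. The next two steps do not use that $\theta_*$ is constant.

**A genuine likelihood barely distinguishes the signs.** Let $\mathbb P_\theta^\circ$ be the probability measure proportional to $e^{\langle y,\theta-\theta_*\rangle}\mathbb P_{\theta_*}^*(dy)$, and let $\mathbb M_\pm=\int\mathbb P_\theta^\circ\,\Pi_\pm(d\theta)$. Because three cumulants match,

$$
\frac{d\mathbb P_\theta^\circ}{d\mathbb P_{\theta_*}^*}=e^{O(N\delta^4)}\frac{Q(\theta)}{Q(\theta_*)},\qquad\Lambda=\log\frac{d\mathbb M_+}{d\mathbb M_-}+O(N\delta^4).\tag{10}
$$

Both $\mathbb M_\pm$ are products over cubes. Fix a cube $k$, which has $n\asymp N/P$ design points, and put $\delta_i=\delta\psi_k(X_i)$ for these points. Let $z_i$ be $Y_i$ standardized under $\mathbb P_{\theta_*}^*$. Tilting a two-point law by $u$ gives the density $1+\ell_i(u)z_i$, where $\ell_i(0)=0$ and $\ell_i$ has uniformly bounded derivatives near zero. The densities of $\mathbb M_\pm$ on this cube are therefore

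$$
f_\pm=\sum_I\Big(\prod_{i\in I}z_i\Big)\,\mathbb E_\xi\prod_{i\in I}\ell_i(\pm\delta_i\xi),
$$

where $I$ ranges over subsets of the $n$ points. This is an orthonormal expansion.

Since $\xi$ and $-\xi$ share their first two moments, the coefficients of $f_+$ and $f_-$ differ by $O(\delta^3)$ when $|I|\le2$. Otherwise they differ by at most $(C\delta)^{|I|}$. Hence

$$
\mathbb E_{\theta_*}^*(f_+-f_-)^2\lesssim n^2\delta^6+\sum_{l\ge3}(C^2n\delta^2)^l\lesssim a^6.
$$

Jensen's inequality and $\mathbb E\xi=0$ give $f_\pm\ge e^{-Ca^2}$. So both chi-squared divergences between $\mathbb M_+$ and $\mathbb M_-$ are at most $e^{CPa^6}-1$. By (10) and Chebyshev's inequality,

$$
\mathbb M_\pm(|\Lambda|>1)\lesssim Pa^6.\tag{11}
$$

**Skewness shifts the quasi-Bayes factor.** Fix any $\theta_0$ with $\|\theta_0-\theta_*\|_\infty\lesssim\delta$. Put $U_k=\sum_i\delta_i\{Y_i-\mu_{\theta_*}(X_i)\}$, summing over cube $k$. Then $\mathbb E^t|U_k|\lesssim a$.

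Given $S$, the quasi-posterior of $\xi_k$ has density proportional to $\exp\{S\xi_kU_k+O(a^2)\}$ with respect to its prior. Its cumulants are therefore within $O(|U_k|+a^2)$ of those of $\xi$. For $i$ in cube $k$, the derivative $\partial_i^l\Lambda$ is $\delta_i^l$ times the difference between the $l$th cumulants of $S\xi_k$ given $S=1$ and given $S=-1$. Thus $\partial_i^l\Lambda=O(\delta^l)$ for $l\le4$, and

$$
\partial_i^l\Lambda=\delta_i^l\{2m_3\,1(l=3)+O(|U_k|+a^2)\},\qquad l=1,2,3.
$$

Put $\beta=\frac{m_3}3\sum_i\gamma_i\delta_i^3$. The bump is bounded below on a fixed dyadic subcube, so Conditions D and S give $\beta\ge\beta_0:=cN\delta^3$.

Let $h$ be any translate of the logistic function, and apply (2) to $h\{\Lambda+(1-t)\beta\}$. The leading term is $\beta\,\mathbb E^th'$, and it cancels the derivative coming from the explicit dependence on $t$. What remains is $O(aN\delta^3)$. Integrating over $t$ gives

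$$
\mathbb E_{\theta_0}h(\Lambda)=\mathbb E_{\theta_0}^*h(\Lambda+\beta)+O(aN\delta^3).
$$

By (10) and Lemma 2 with $f=1+h(\Lambda+\beta)$, we may replace $\mathbb E_{\theta_0}^*$ by $\mathbb E_{\theta_0}^\circ$ at a cost of $O(N\delta^4)$. Since $h$ is increasing,

$$
\mathbb E_{\theta_0}h(\Lambda)\ge\mathbb E_{\theta_0}^\circ h(\Lambda+\beta_0)-O(aN\delta^3).\tag{12}
$$

**Part (i).** Take $\Pi_N=(\Pi_++\Pi_-)/2$, $A_N=\{S=1\}$, and $h(x)=1/(1+e^{-x})$, so that $\widetilde\Pi(A_N)=h(\Lambda)$. Under $(\mathbb M_++\mathbb M_-)/2$, the mean of $h(\Lambda)$ is $1/2+O(N\delta^4)$ by (10). For small $\kappa$ we have $\beta_0\le1$, and $|\Lambda|\le1$ with probability at least $1/2$ by (11). Then (12) gives

$$
\Pr(r_1\in A_N)-\Pr(r_0\in A_N)\ge c\beta_0-O(aN\delta^3)\gtrsim\Delta_N.
$$

The left side vanishes under every exchangeable law. This proves the lower bound, and Theorem 1 supplies the upper bound.

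**Part (ii).** Give $A_N=\{S=1\}$ the prior odds $e^{-\beta_0/2}\to0$. Then $\widetilde\Pi(A_N)=h(\Lambda)$ with $h(x)=1/(1+e^{\beta_0/2-x})$. By (11) and (12), $\mathbb E\widetilde\Pi(A_N)\to1$.

Let $x$ lie in the interior of cube $k$. Since $U_k\to0$ in probability, the quasi-posterior probability of $S\xi_k\in\{-3,-1\}$ tends to $0.99$. With probability tending to one, the 95% interval for $r(x)$ thus corresponds to values of $S\xi_k$ within $[-3,-1]$, while the true value lies in $\{3,1,-198\}$.

**Part (iii).** Take $\psi=1$. Let $u^{(l)}$ be independent copies of the perturbation $\theta-\theta_*$ from part (ii), built for sample sizes $N_1<N_2<\cdots$, and put $\theta=\theta_*+\sum_lu^{(l)}$. If the $N_l$ grow fast enough, this prior lies in $\mathcal A(L)$ and in the neighborhood of Condition S. We can also arrange that $\theta$ determines each $u^{(l)}$, and that $\sum_{l'>l}\|u^{(l')}\|_\infty\le N_l^{-2}$.

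Let $N=N_l$. The later perturbations change $\log Q$ by $o_P(1)$ uniformly, change $\mathbb P_{\theta_0}^\circ$ by $o(1)$ in total variation, and change $r(x)$ by $o(\delta)$. They can therefore be ignored.

The sum of the earlier perturbations takes finitely many values, which are fixed before $N_l$ is chosen. By Condition D, a wrong value lowers $\log Q$ by an amount of order $N$ with high probability, whereas $u^{(l)}$ changes $\log Q$ by $O_P(N\delta)$. For $N_l$ large enough, the quasi-posterior thus puts mass $1-o_P(1)$ on the true value. Condition on that value, absorb it into $\theta_*$, and apply the argument of part (ii). ∎

### B.7 The Two-Step Sampler

*Proof of Theorem 3.* For fixed data, $Q_\phi(r)$ is bounded above and away from zero, uniformly in $(r,\phi)$. Hence $\widetilde\Pi_\phi\ge c(Y)\,\Pi$ for all $\phi$, and Doeblin's condition gives a unique stationary distribution. We now work on the event of Lemma 4.

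**The moment estimator.** Put $\bar e_i=e_i^2-\mathbb E_{\theta_0}e_i^2$ and $W_1=\sup_{f\in\mathcal A(L_1)}N^{-1/2}|\langle\bar e,f\rangle|$. Expanding $f$ in best approximations, as in the proof of (7), gives $\mathbb EW_1\lesssim\sum_l2^{l(d/2-s)}\lesssim1$. For $\theta\in B_0$,

$$
\widehat\phi=\frac{\phi_0}N\sum_i\frac{V\{\mu_{\theta_0}(X_i)\}}{V\{\mu_\theta(X_i)\}}+\frac1N\Big\langle\bar e,\frac1{V(\mu_\theta)}\Big\rangle-\frac2N\Big\langle e,\frac{\mu_\theta-\mu_{\theta_0}}{V(\mu_\theta)}\Big\rangle+O(\epsilon^2).
$$

The first term is $\phi_0\{1+\Psi(\theta_0)-\Psi(\theta)\}+O(\epsilon^2)$, and the third is $O(\epsilon^2)$ by (7). So $|\widehat\phi-\phi_0|\lesssim t_k+W_1/\sqrt N$ on $B_k$.

**The updates.** Let $\bar\phi$ be the point of $[\phi_-,\phi_+]$ nearest to $\widehat\phi$. Under either update, the conditional mean of $|\phi-\bar\phi|$ is $O(W_2/\sqrt N)$, where $W_2=(1+N^{-1}\sum_iY_i^4)^{1/2}$.

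For BBQ, this holds because $\sum_ip_iZ_i^2$ has mean $\widehat\phi$ and variance at most $N^{-2}\sum_iZ_i^4$. For PLP, the log density of $1/\phi$ has second derivative at most $-cN$ on its support, and its mode is $1/\bar\phi+O(1/N)$.

Put $W=W_1+W_2$, so that $\mathbb EW\lesssim1$. From any $\theta\in B_k$, the next dispersion satisfies

$$
|\phi-\phi_0|\le Ct_k+\upsilon,\qquad\upsilon\ge0,\qquad\mathbb E(\upsilon\mid\theta,\theta_0,Y)\lesssim W/\sqrt N.\tag{13}
$$

**Iteration.** By (8), the density of $\widetilde\Pi_\phi(\cdot\mid B_0)$ with respect to $\widetilde\Pi(\cdot\mid B_0)$ lies between $\exp(\pm C|\phi-\phi_0|N\epsilon^2)$. From any starting value, the first draw lies in $B_0$ except with probability $e^{-cT_0}$.

Suppose the current draw lies in $B_k$, with $k<K$. By (13) and Markov's inequality, $\upsilon N\epsilon^2\le1$ except with probability $O(W\sqrt N\epsilon^2)$. Moreover,

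$$
\frac{t_kN\epsilon^2}{T_{k+1}}=\frac{N^\zeta\epsilon^2}{t_{k+1}}\le\sqrt N\epsilon^2\to0.
$$

Lemma 4 therefore places the next draw in $B_{k+1}$, except with probability $O(W\sqrt N\epsilon^2+e^{-cT_{k+1}})$.

Finally, from any point of $B_K$, the density bound and (13) show that the law of the next draw is within

$$
O\big(t_KN\epsilon^2+W\sqrt N\epsilon^2+e^{-cT_0}\big)
$$

of $\widetilde\Pi$ in total variation. By (6), the law after $K+2$ steps is thus within $O\{(1+W)N^{-\alpha}\}$ of $\widetilde\Pi$.

This bound is uniform in the starting value, so it also holds for all later iterates and for the stationary law. Taking expectations, and adding the probability $O(\eta_N)$ of the exceptional event in Lemma 4, proves the theorem. ∎
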